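\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\A}{\mathcal{A}}
\newcommand{\MC}{\mathcal{M}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\prob}{Pr}
\DeclareMathOperator{\Lim}{Lim}

\begin{document}

\title{Model Checking Image-Binary B\"uchi Automata with Two Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Kiefer and Widdershoven showed that, given an image-binary B\"uchi automaton
and a finite Markov chain, both with rational weights, the probability of
acceptance can be computed in NC. We give a short, self-contained proof of this
theorem. Within an accepting component of the product, the probability that an
infinite path exists is either zero or a squared first moment divided by a
second moment. One limit of matrix powers then combines the components. The
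proof needs neither Perron--Frobenius theory nor a procedure for finding cuts
or normalisers.
\end{abstract}

\section{Introduction}

An \emph{image-binary B\"uchi automaton (IBA)} is a weighted automaton on
infinite words. Its transitions on loops have weight~$1$, the number of final
paths over a word is bounded, and the weights of these paths add up to $0$
or~$1$. The other transitions may have arbitrary rational weights, including
negative ones. Kiefer and Widdershoven~\cite{KW21} introduced IBAs as a
generalisation of \emph{unambiguous B\"uchi automata (UBAs)}. Their main
theorem says that the probability with which a Markov chain produces a word
accepted by an IBA is computable in NC. In this paper we give a simpler proof
of that theorem.

The proof in~\cite{KW21} extends the analysis of UBAs by Baier et
al.~\cite{BKKMW}. It sets up a homogeneous linear system on the product of the
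automaton and the chain, and classifies the strongly connected components
(SCCs) by spectral radius. Each accepting SCC of spectral radius~$1$ needs an
additional equation, a \emph{normaliser}, whose existence comes from the theory
of \emph{cuts}. Perron--Frobenius theory and two pumping arguments then show
that the enlarged system determines the desired values. The proofs of three
lemmas are imported from~\cite{BKKMW}, as is the NC algorithm that finds a
normaliser. For UBAs, normalisers can also be obtained from
\emph{pseudo-cuts}~\cite{KW19}, and Kiefer and Ryzhikov~\cite{KR} use a related
method to compute the rank of an unambiguous automaton in NC. Both methods
start from a Perron eigenvector, compute a basis of an auxiliary vector space,
and solve a linear system under a reachability constraint.

We replace the linear system by two formulas. The first concerns a single SCC.
If a random variable~$X$ takes only the values $0$ and $c \neq 0$, then
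\[
 \prob(X \neq 0) \ = \ (\E X)^2 / \E(X^2)\,,
\]
and one can evaluate the right-hand side without knowing~$c$. In
Section~\ref{sub-scc} we exhibit such a variable for the event that the SCC
contains an infinite path over the random word. Its two moments are limits of
matrix powers. The second formula, in Section~\ref{sub-global}, expresses the
acceptance probability as one more such limit. It follows from dominated
convergence, so negative weights need no special treatment. The resulting
algorithm computes the SCCs and then applies one determinant routine in three
rounds. It uses matrices of quadratically larger dimension, and we claim no
improvement in sequential running time.

Several ingredients are known. The product matrix, the absence of diamonds and
the probabilistic meaning of matrix powers are from~\cite{BKKMW,KW21}. The
variables~$X_n$ below, formed with a Perron eigenvector, appear
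in~\cite[Section~5.1]{BKKMW}, where their first moment is used. They resemble
the classical martingale of a multitype branching process. Our set~$K$ is a
maximal row in the sense of a theory that goes back to C\'esari,
see~\cite[Section~4]{KR}. It plays the role of a cut, but is never computed.
The constant~$c$ corresponds to the maximum row weight of~\cite{KR}. The second
moment method, Abel limits, and squaring an automaton are all standard;
squaring serves in~\cite{KW21} to test image-binariness over finite words. Our
contribution is to use a second moment in place of the normaliser, and a limit
in place of the spectral analysis. All automata-theoretic facts that we need
are proved below.

\section{Image-Binary B\"uchi Automata and Markov Chains}

\subsection{Definitions}

Let $\A = (Q, \Sigma, M, \alpha, F)$ consist of a finite state set~$Q$, a
finite alphabet~$\Sigma$, matrices $M(a) \in \Q^{Q \times Q}$ for
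$a \in \Sigma$, an initial vector $\alpha \in \Q^Q$, and a set $F \subseteq Q$.
A \emph{transition} is a triple $(q,a,q')$ whose \emph{weight} $M(a)_{q,q'}$ is
nonzero. A \emph{path} over $w = a_0 a_1 \ldots$ is a sequence
$q_0 q_1 \ldots$ such that $\alpha(q_0) \neq 0$ and each $(q_i,a_i,q_{i+1})$ is
a transition. It is \emph{final} if it visits~$F$ infinitely often. Its prefix
of length~$n$ has weight $\alpha(q_0) \prod_{i<n} M(a_i)_{q_i,q_{i+1}}$.
We require:
\begin{enumerate}
\item[(i)] every transition on a loop has weight~$1$ (\emph{ultimate
stability});\footnote{In~\cite{KW21} the existence of a return path from $q'$
to~$q$ is written as $M(x)_{q',q} \neq 0$ for some finite word~$x$. This is
equivalent for transitions used by final paths: cancellation would need two
return paths over~$x$, and going round the loop $j$~times would give $2^j$
final paths over one word, against~(ii). All other transitions can be deleted.
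The factor $\alpha(q_0)$ is included as in~\cite[Section~4]{KW21}.}
\item[(ii)] there is $N \in \mathbb{N}$ such that no word has more than $N$
final paths.
\end{enumerate}
By~(i), a path takes fewer than $|Q|$ transitions of weight other than~$1$.
Hence the weights of its prefixes are bounded in absolute value by a
constant~$W$ that depends only on~$\A$, and they are eventually constant. Their
eventual value is the \emph{weight} of the path. Write $L_\A(w)$ for the total
weight of the final paths over~$w$. Then $\A$ is an \emph{IBA} if, in addition,
\begin{enumerate}
\item[(iii)] $L_\A(w) \in \{0,1\}$ for all $w \in \Sigma^\omega$.
\end{enumerate}
It \emph{accepts} the words~$w$ with $L_\A(w) = 1$.

A \emph{Markov chain} $\MC = (S,P)$ has a finite state set~$S$ and a stochastic
matrix $P \in \Q^{S \times S}$. From an initial distribution $\iota \in \Q^S$
it generates a random word $w = s_0 s_1 \ldots \in S^\omega$. We write
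$\prob_\iota$ and $\E_\iota$ for probability and expectation, and $\prob_s$ and
$\E_s$ if the chain starts in~$s$. Discarding a null set, we consider only
words with $P_{s_i,s_{i+1}} > 0$ for all~$i$.

Rational numbers are represented as pairs of binary integers, not necessarily
coprime. We use that graph reachability, iterated sums and products of
integers, and the characteristic polynomial of an integer matrix are computable
in NC~\cite{Berkowitz,Cook}. By clearing denominators, the last fact extends to
rational matrices.

\subsection{The Product}

Fix $\MC$, $\iota$, and an automaton~$\A$ with $\Sigma = S$ that satisfies (i)
and~(ii). Define a matrix~$B$ and a row vector~$\beta$, both indexed by
$Q \times S$, by
\[
 B_{\langle q,s\rangle,\langle q',s'\rangle} = P_{s,s'}\, M(s)_{q,q'}
 \qquad\text{and}\qquad
 \beta_{\langle q,s\rangle} = \alpha(q)\,\iota(s)\,.
\]
The nonzero entries of~$B$ are the edges of the \emph{product graph}. The
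\emph{label} of a vertex or path of this graph is its projection to~$S$. A path
is \emph{initial} if it starts in some $\langle q,s\rangle$ with
$\alpha(q) \neq 0$. Projection to~$Q$ identifies the infinite initial paths
labelled~$w$ with the paths of~$\A$ over~$w$. We use this projection to speak
of final paths, and of weights of initial paths, in the product.

Call an SCC of the product graph \emph{live} if it intersects $F \times S$ and
some initial path reaches it. Every final path eventually stays in a live SCC.
Live SCCs have no diamonds:

\begin{lemma}\label{lem-diamond}
Let $C$ be a live SCC. A finite path in~$C$ is determined by its label and its
two endpoints. Moreover,
$B_{\langle q,s\rangle,\langle q',s'\rangle} = P_{s,s'}$ holds for every edge
$\langle q,s\rangle \to \langle q',s'\rangle$ in~$C$.
\end{lemma}
\begin{proof}
Suppose two different paths in~$C$ from $p$ to~$r$ have the same label. Append
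to both the same path from~$r$ through $F \times S$ back to~$p$. This yields
two different cycles with the same label. An initial path to~$p$, followed by
any infinite sequence of these cycles, is final. So some word has infinitely
many final paths, contradicting~(ii). The second claim follows from~(i), as
every edge in~$C$ lies on a cycle.
\qed
\end{proof}

\section{Model Checking IBAs}

Our goal is the following theorem. The input is promised to be an IBA; the
bound~$N$ need not be given.

\begin{theorem}[Kiefer and Widdershoven~\cite{KW21}]\label{thm-main}
Given a Markov chain $\MC = (S,P)$, an initial distribution~$\iota$, and an
IBA~$\A$ over~$S$, all with rational entries, one can compute
$\prob_\iota(\A \text{ accepts } w)$ in NC.
\end{theorem}

We need two textbook results from probability theory, see,
e.g.,~\cite{Williams}.

\begin{proposition}\label{prop-prob}
Let $X_0, X_1, \ldots$ be uniformly bounded random variables.
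\begin{enumerate}
\item (Dominated convergence.) If $X_n \to X$ almost surely, then
$\E X_n \to \E X$.
\item (Martingale convergence.) If each $X_n$ is a function of
$s_0 \ldots s_n$ and $\E(X_{n+1} \mid s_0 \ldots s_n) = X_n$, then $X_n$
converges almost surely.
\end{enumerate}
\end{proposition}

We first show how to compute limits of matrix powers. Then we express the
probability in Theorem~\ref{thm-main} through such limits.

\subsection{Limits of Matrix Powers}

Matrix powers may oscillate, so we work with the \emph{Abel limit} of a bounded
sequence~$(x_n)$:
\[
 \Lim_n x_n \ := \ \lim_{\eps \downarrow 0} g(\eps)\,,
 \qquad\text{where}\quad
 g(\eps) \ := \ \sum_{n \ge 0} \frac{\eps}{(1+\eps)^{n+1}}\, x_n\,.
\]
The coefficients of the~$x_n$ are positive, sum to~$1$, and each tends to~$0$
with~$\eps$. So $\Lim$, where it exists, is linear and monotone, and it extends
the ordinary limit. Also $\Lim_n x_{n+1} = \Lim_n x_n$, because shifting the
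sequence turns $g(\eps)$ into $(1+\eps) g(\eps) - \eps x_0$.

\begin{lemma}\label{lem-limit}
Let $T$ be a square matrix, $a$ a row vector and $b$ a column vector, all
rational, such that $x_n := a T^n b$ is bounded. Then $\Lim_n x_n$ exists, is
rational, and can be computed from $a, T, b$ in NC.
\end{lemma}
\begin{proof}
Let $\chi$ and~$\psi$ be the characteristic polynomials of $T - I$ and
$T - I - ba$. With $U := (1+\eps) I - T$ we have $\chi(\eps) = \det U$ and
$\psi(\eps) = \det(U + ba)$. For large~$\eps$, the geometric series gives
$g(\eps) = \eps\, a U^{-1} b$. From $\det(U + ba) = (1 + a U^{-1} b) \det U$ we
obtain
\[
 \chi(\eps)\, g(\eps) \ = \ \eps\, \bigl(\psi(\eps) - \chi(\eps)\bigr)
 \ =: \ \varphi(\eps)\,.
\]
Both sides are analytic for $\eps > 0$, so this holds for all $\eps > 0$. Let
$\chi_k \eps^k$ be the lowest nonzero term of~$\chi$. Since $g$ is bounded, the
polynomial~$\varphi$ has no term of degree less than~$k$. Hence
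$\Lim_n x_n = \varphi_k / \chi_k$, where $\varphi_k$ is the coefficient
of~$\eps^k$ in~$\varphi$. This quotient can be read off $\chi$ and~$\psi$
in NC.
\qed
\end{proof}

\subsection{Survival in an SCC}\label{sub-scc}

We say that a vertex~$p$ \emph{survives} on an infinite word~$w$ if the SCC
of~$p$ is live and contains an infinite path from~$p$ labelled~$w$. Define a
column vector~$\sigma$ by
\[
 \sigma_p \ := \ \prob_s(p \text{ survives on } w)
 \qquad \text{for } p = \langle q,s\rangle \in Q \times S\,.
\]
It vanishes outside the live SCCs. For this subsection, fix a live SCC~$C$, a
vertex $f \in C \cap (F \times S)$, and a vertex
$p = \langle q,s\rangle \in C$.

For $r \in C$ and $u \in S^+$, let $r \cdot u$ be the set of last vertices of
those paths in~$C$ that start in~$r$ and have label~$u$. For the random word
$w = s_0 s_1 \ldots$ with $s_0 = s$, put
\[
 R_n \ := \ p \cdot (s_0 \ldots s_n)\,.
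\]
By K\"onig's lemma, $p$ survives if and only if no~$R_n$ is empty; otherwise
$R_n$ is empty from some point on. Choose $d \in C$ and $u \in S^+$ so that
$K := d \cdot u$ has the largest possible cardinality. Clearly
$K \neq \emptyset$.

\begin{lemma}\label{lem-reset}
For $\prob_s$-almost all words~$w$ on which $p$ survives:
\begin{enumerate}
\item $R_n = K$ for infinitely many~$n$, and
\item every infinite path in~$C$ from~$p$ labelled~$w$ visits~$f$ infinitely
often.
\end{enumerate}
\end{lemma}
\begin{proof}
For each $r \in C$ fix a path~$\pi_r$ in~$C$ from~$r$ through~$f$ to~$d$. The
last letter of its label is the first letter of~$u$; replace that letter by~$u$
and call the result~$u_r$. Each vertex of~$K$ is then the end of a path in~$C$
that begins with~$\pi_r$ and has label~$u_r$. In particular, all steps of~$u_r$
have positive probability in~$\MC$.

Call $n$ a \emph{reset} if $s_n s_{n+1} \ldots$ begins with~$u_r$ for some
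$r \in R_n$. This depends only on $s_0 \ldots s_{n+\ell}$, where
$\ell := \max_r |u_r|$. For $r \in R_n$ the word~$u_r$ starts with~$s_n$. So
there is a constant $\delta > 0$ such that, given any $s_0 \ldots s_n$ with
$R_n \neq \emptyset$, the time~$n$ is a reset with probability at
least~$\delta$. Thus, for all $n$ and~$j$, the probability that $p$ survives
while none of $n, n+\ell, \ldots, n+(j-1)\ell$ is a reset is at most
$(1-\delta)^j$. It follows that almost every word on which $p$ survives has
infinitely many resets.

Let $n$ be a reset, say $s_n \ldots s_{n'} = u_r$ with $r \in R_n$. Each vertex
of~$K$ is the end of a path in~$C$ from~$p$ that has label $s_0 \ldots s_{n'}$
and follows~$\pi_r$ from time~$n$. So $K \subseteq R_{n'}$, and maximality
gives $K = R_{n'}$. By Lemma~\ref{lem-diamond} there are no further paths
in~$C$ from~$p$ with this label. Hence all of them visit~$f$ between times $n$
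and~$n'$. Both claims follow.
\qed
\end{proof}

Let $A := B_{C,C}$. We also need a matrix~$\hat A$, indexed by $C \times C$,
that follows two paths with a common label. Its entry at $((r,r'),(e,e'))$ is
$P_{t,t'}$ if $r \to e$ and $r' \to e'$ are edges, both $r$ and~$r'$ have
label~$t$, and both $e$ and~$e'$ have label~$t'$. All other entries are~$0$.
Then
\begin{equation}\label{eq-powers}
 (A^n)_{p,r} = \prob_s(r \in R_n)
 \qquad\text{and}\qquad
 (\hat A^n)_{(p,p),(r,r')} = \prob_s(r, r' \in R_n)\,.
\end{equation}
Indeed, by Lemma~\ref{lem-diamond}, each path from $p$ to~$r$ contributes the
probability of its label to $(A^n)_{p,r}$, and no label is counted twice. The
same holds for pairs of paths and~$\hat A$. By~\eqref{eq-powers} the following
sequences are bounded, so Lemma~\ref{lem-limit} applies to (each entry of)
\begin{equation}\label{eq-moments}
 v \ := \ \Lim_n A^n \mathbf{1}
 \qquad\text{and}\qquad
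 m_p \ := \ \Lim_n \sum_{r,r' \in C} (\hat A^n)_{(p,p),(r,r')}\, v_r v_{r'}\,,
\end{equation}
where $\mathbf{1}$ is the all-ones vector. These are the two moments.

\begin{lemma}\label{lem-moments}
If $v_p = 0$ then $\sigma_p = 0$. Otherwise $m_p \neq 0$ and
$\sigma_p = v_p^2 / m_p$.
\end{lemma}
\begin{proof}
By~\eqref{eq-powers} we have $(A^n \mathbf{1})_p = \E_s |R_n| \ge \sigma_p$.
Hence $v_p \ge \sigma_p$, which gives the first claim.

For the second, consider the uniformly bounded variables
$X_n := \sum_{r \in R_n} v_r$. Shift invariance of~$\Lim$ gives $Av = v$. By
Lemma~\ref{lem-diamond}, each vertex of~$R_{n+1}$ has exactly one predecessor
in~$R_n$. Therefore
\[
 \E_s(X_{n+1} \mid s_0 \ldots s_n)
 \ = \ \sum_{r \in R_n} \sum_{e \in C} A_{r,e}\, v_e \ = \ X_n\,,
\]
and so $X_n$ converges almost surely. If $p$ does not survive, the limit
is~$0$. If $p$ survives, then by Lemma~\ref{lem-reset}.1 the limit is almost
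surely $c := \sum_{r \in K} v_r$. We have $\E_s X_n = X_0 = v_p$, and
by~\eqref{eq-powers} the sum in~\eqref{eq-moments} equals $\E_s(X_n^2)$.
Dominated convergence now yields
\[
 v_p = c\, \sigma_p \qquad\text{and}\qquad m_p = c^2 \sigma_p\,.
\]
If $v_p \neq 0$, then $c$ and~$\sigma_p$ are nonzero, and the claim follows.
\qed
\end{proof}

\begin{example}
The product in~\cite[Examples~5 and~9]{BKKMW} has a live SCC $\{1,2,3\}$ with
labels $a, a, b$ and
\[
 A \ = \ \frac12
 \begin{pmatrix} 0 & 1 & 0 \\ 1 & 0 & 1 \\ 1 & 1 & 1 \end{pmatrix}.
\]
Here $A^n \mathbf{1} = v = (\frac12, 1, \frac32)^T$ for all $n \ge 1$, and
\eqref{eq-moments} gives $m = (\frac34, \frac32, \frac94)^T$. So the survival
probabilities are $\frac13$, $\frac23$ and~$1$, the values that appear
in~\cite[Example~11]{BKKMW}.
\end{example}

\subsection{Combining the SCCs}\label{sub-global}

The survival probabilities determine the expected weight of a word:

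\begin{lemma}\label{lem-global}
We have $\E_\iota L_\A = \lim_{n \to \infty} \beta B^n \sigma$.
\end{lemma}
\begin{proof}
For $w = s_0 s_1 \ldots$, let $\Pi_n$ be the set of initial paths
$p_0 \ldots p_n$ labelled $s_0 \ldots s_n$ such that $p_n$ survives on
$s_n s_{n+1} \ldots$\,, and let $Z_n$ be their total weight. By the Markov
property, a given initial path $p_0 \ldots p_n$ with label $t_0 \ldots t_n$
belongs to~$\Pi_n$ with probability
$\iota(t_0) P_{t_0,t_1} \cdots P_{t_{n-1},t_n} \sigma_{p_n}$. Multiplying by
its weight and summing over all such paths, we get
$\E_\iota Z_n = \beta B^n \sigma$.

Apply Lemma~\ref{lem-reset}.2 to every suffix of~$w$ and every vertex that
survives on it. By the Markov property, this excludes only countably many null
sets. Hence, almost surely, every path in every~$\Pi_n$ is a prefix of a final
path over~$w$. In particular, $|\Pi_n| \le N$ and $|Z_n| \le N W$.

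Conversely, each of the finitely many final paths over~$w$ eventually stays in
a live SCC. So for all large~$n$ their prefixes of length~$n$ belong
to~$\Pi_n$, are pairwise different, and have the same weights as the final
paths themselves. Thus, almost surely, $Z_n = L_\A(w)$ for all large~$n$. The
lemma follows by dominated convergence.
\qed
\end{proof}

It remains to assemble the algorithm.

\begin{proof}[of Theorem~\ref{thm-main}]
Proceed in four stages.
\begin{enumerate}
\item Compute $B$ and~$\beta$, and find the live SCCs by graph reachability.
\item Compute $v_p$ from~\eqref{eq-moments} for all vertices~$p$ of live SCCs.
\item Compute $m_p$ from~\eqref{eq-moments} for the same vertices, and
obtain~$\sigma$ from Lemma~\ref{lem-moments}.
\item Output $\Lim_n \beta B^n \sigma$.
\end{enumerate}
By Lemma~\ref{lem-global}, the sequence in the last stage converges, so it is
bounded, and the output is $\E_\iota L_\A$. The first stage is in NC. So is
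each of the others, as it applies Lemma~\ref{lem-limit} in parallel to
polynomially many inputs of polynomial size. Finally, by~(iii),
$\E_\iota L_\A$ is the probability that $\A$ accepts~$w$.
\qed
\end{proof}

Condition~(iii) entered only in the last sentence. So we have also shown:

\begin{corollary}
Given a Markov chain, an initial distribution~$\iota$, and an automaton~$\A$
satisfying (i) and~(ii), all with rational entries, one can compute
$\E_\iota L_\A$ in NC.
\end{corollary}

\begin{thebibliography}{9}

\bibitem{BKKMW}
Baier, C., Kiefer, S., Klein, J., M\"uller, D., Worrell, J.:
Markov chains and unambiguous automata.
J. Comput. Syst. Sci. \textbf{136}, 113--134 (2023).
Numbering as in arXiv:1605.00950

\bibitem{Berkowitz}
Berkowitz, S.J.:
On computing the determinant in small parallel time using a small number of
processors.
Inf. Process. Lett. \textbf{18}, 147--150 (1984)

\bibitem{Cook}
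Cook, S.A.:
A taxonomy of problems with fast parallel algorithms.
Inf. Control \textbf{64}, 2--22 (1985)

\bibitem{KR}
Kiefer, S., Ryzhikov, A.:
Spectral and combinatorial methods for efficiently computing the rank of
unambiguous finite automata.
arXiv:2511.09703. Preliminary version in STACS 2025

\bibitem{KW19}
Kiefer, S., Widdershoven, C.:
Efficient analysis of unambiguous automata using matrix semigroup techniques.
In: MFCS 2019. arXiv:1906.10093

\bibitem{KW21}
Kiefer, S., Widdershoven, C.:
Image-binary automata.
arXiv:2109.01049 (2021), the version discussed here.
Journal version: Int. J. Found. Comput. Sci. (2024),
doi:10.1142/S012905412442005X

\bibitem{Williams}
Williams, D.:
Probability with Martingales.
Cambridge University Press (1991)

\end{thebibliography}

\end{document}
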